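# The number of pseudomonotone mappings with a common solution needed to produce a given sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many continuous pseudomonotone mappings with a common solution are needed to write a given mapping $F$ in dimension $n\ge2$ as their sum. The common solution is the origin, assumed interior to the constraint set. For continuous $F$ with $\langle Fx,x\rangle\equiv0$, the worst-case number is exactly $\sigma(n)+1$, where $\sigma(n)$ is the least number of alternating bilinear forms on $\mathbb R^n$ that vanish together on no plane. This number is $2n-O(\log n)$. It equals $8$ in dimension $8$ and $16$ in dimension $9$, whereas $n+1$ summands always suffice if no common solution is required. For continuous $F$ on the whole of $\mathbb R^n$ with $\langle Fx,x\rangle>0$ for $x\ne0$, the worst-case number lies between $\frac32n-3\log_2n$ and $2n-1$. For Lipschitz $F$ with $\langle Fx,x\rangle\ge\mu\|x\|^2$ for some $\mu>0$, it equals $n$ if and only if $n\in\{2,4,8\}$.

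*2020 Mathematics Subject Classification.* 47H05, 47J20, 57R25, 57R42

*Keywords.* pseudomonotone mapping, finite family, common solution, split equality problem, immersion of projective space

## 1. Introduction

Pseudomonotone mappings go back to Karamardian [9]. They are a standard setting for variational inequalities, and in economics they express a form of the weak axiom of revealed preference. Kwelegano, Zegeye and Boikanyo [12] treated split equality variational inequalities for such mappings. In 2024, A/Gojjam, Wega and Worku [1] considered finite families $T_1,\dots,T_m$ with a common solution $p$. Their algorithm gives every member its own line search and its own half-space. One cannot simply replace the family by its sum $F$, which need not be pseudomonotone. The sum does inherit the inequality $\langle Fx,x-p\rangle\ge0$.

That inequality has a literature of its own. Mertikopoulos et al. [13] distinguished its strict form from its equality form, under the names strict coherence and null coherence. In 2026, Khanh and Lara [11] studied it as star monotonicity. Their Propositions 11 and 20 show that sums of (strongly) pseudomonotone operators with a common zero are (strongly) star monotone.

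The closest counting results come from economics. Debreu [5] showed in 1974 that, away from the boundary of the price simplex, an arbitrary excess demand function is generated by as many consumers as there are goods. Geanakoplos and Polemarchakis [6] described the restrictions on the Jacobian when there are fewer consumers. These counts come from linear algebra, and the summands are not required to share a zero.

Prompted by [1, 5, 11], we ask how large a pseudomonotone family with a common solution must be in order to have a prescribed sum. The decompositions themselves are elementary and adapt Debreu's use of positive multiples of fixed fields. Our contribution is the lower bounds, which show that the count depends on the topology of spheres and real projective spaces.

Throughout, $n\ge2$ and $C\subset\mathbb R^n$ is closed and convex with $0\in\operatorname{int}C$. In finite dimensions, the continuity assumptions of [1] reduce to ordinary continuity.

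**Definition 1.1.** A mapping $T:C\to\mathbb R^n$ is *pseudomonotone* if, for all $x,y\in C$,
$$\langle Tx,y-x\rangle\ge0\ \Longrightarrow\ \langle Ty,y-x\rangle\ge0 .$$
It is *strongly pseudomonotone* if the conclusion can be improved to $\langle Ty,y-x\rangle\ge c\|y-x\|^2$ with a fixed $c>0$.

We write $VI(C,T)$ for the set of $p\in C$ such that $\langle Tp,x-p\rangle\ge0$ for all $x\in C$. Thus $0\in VI(C,T)$ if and only if $T0=0$.

**Definition 1.2.** A *consistent decomposition* of $F:C\to\mathbb R^n$ is a representation $F=T_1+\dots+T_m$ with continuous pseudomonotone $T_i:C\to\mathbb R^n$ and $0\in\bigcap_iVI(C,T_i)$. The least possible $m$ is denoted by $\ell(F)$.

**Definition 1.3.** A continuous mapping $F:C\to\mathbb R^n$ is

i) *null-coherent* if $\langle Fx,x\rangle=0$ for all $x$;

ii) *strictly coherent* if $\langle Fx,x\rangle>0$ for all $x\neq0$;

iii) *strongly coherent* if $\langle Fx,x\rangle\ge\mu\|x\|^2$ for all $x$ and some $\mu>0$.

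In each case continuity forces $F0=0$. We define three worst-case numbers:

- $N_0(n)$ is the supremum of $\ell(F)$ over null-coherent $F$ on $C$.
- $N_1(n)$ is the supremum over strictly coherent $F$ on $C=\mathbb R^n$.
- $N_2(n)$ is the supremum over Lipschitz strongly coherent $F$ on $C$.

Our statements about $N_0$ and $N_2$ hold for every $C$, so $C$ is omitted from the notation.

**Definition 1.4.** Skew-symmetric $n\times n$ matrices $K_1,\dots,K_s$ form a *nonsingular system* if, for all linearly independent $x,y$, some $\langle K_ix,y\rangle$ is nonzero. Equivalently, $K_1x,\dots,K_sx$ span $x^\perp$ for every $x\ne0$. The least possible $s$ is denoted by $\sigma(n)$.

Without the common solution, $n+1$ summands suffice for every continuous $F$. Indeed, let $e_1,\dots,e_n$ be the standard basis and $e_0=-(e_1+\dots+e_n)$. Then $F=\sum_{i=0}^n\lambda_ie_i$, where $\lambda_0=1+\|F\|$ and $\lambda_i=\lambda_0+\langle F,e_i\rangle>0$ for $i\ge1$. Each $\lambda_ie_i$ is pseudomonotone. Theorem 3.6 shows that a common solution asymptotically doubles this count for null-coherent mappings.

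## 2. Preliminaries

We collect here the known facts on which the proofs rest. Taking the contrapositive in Definition 1.1, with $x$ and $y$ exchanged, shows that a pseudomonotone $T$ satisfies
$$\langle Tx,y-x\rangle>0\ \Longrightarrow\ \langle Ty,y-x\rangle>0. \tag{1}$$
If in addition $T0=0$, then
$$\langle Tx,x\rangle\ge0\quad\text{for all }x. \tag{2}$$
We write $\operatorname{cone}\{u,w\}$ for the set of nonnegative combinations of $u$ and $w$.

**Lemma 2.1** ([2]). *Let $T:\mathbb R^n\to\mathbb R^n$ be continuous, with $T$ and $-T$ both pseudomonotone. Then $Tx=g(x)(Kx+u)$ for a positive function $g$, a skew-symmetric matrix $K$ and a vector $u$.*

**Lemma 2.2.** *The following statements hold.*

i) ([3, 10]) *For $n\ge2$, the sphere $S^{n-1}$ is parallelizable only if $n\in\{2,4,8\}$.*

ii) ([8]) *If the tangent bundle of a closed smooth $d$-manifold is a direct summand of a trivial bundle of rank $k>d$, then the manifold immerses in $\mathbb R^k$.*

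iii) ([14, §4]) *For $j\ge1$, the projective space $\mathbb{RP}^{2^j}$ does not immerse in $\mathbb R^{2^{j+1}-2}$.*

iv) ([4]) *If $k\ge1$ has $\alpha(k)$ ones in its binary expansion, then $\mathbb{RP}^{2(k+\alpha(k)-1)}$ does not immerse in $\mathbb R^{4k-2\alpha(k)}$.*

The link between nonsingular bilinear maps and immersions is classical; see Ginsburg [7]. The next two lemmas put it in the form we need.

**Lemma 2.3.** *Suppose that $s$ continuous tangent fields $w_i$ on $S^{n-1}$, with $w_i(-x)=-w_i(x)$, span every tangent space. Then $s\ge n-1$, the space $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{\max\{s,n\}}$, and*
$$s+1>2n-6\log_2n .$$

*Proof.* Clearly $s\ge n-1$. The fields descend to $\mathbb{RP}^{n-1}$ and make its tangent bundle a quotient, hence a summand, of the trivial bundle of rank $s$. Lemma 2.2(ii) gives the immersion.

Put $L=\lfloor\log_2n\rfloor$ and $k=\lfloor(n-1)/2\rfloor-L+1$, so that $4k-2L\ge2n-6L$. If $k\le0$, the last assertion is trivial. Otherwise $\alpha(k)\le\lfloor\log_2(k+1)\rfloor\le L$, and so $2(k+\alpha(k)-1)\le n-1$. Lemma 2.2(iv) then gives
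$$s+1\ge\max\{s,n\}>4k-2\alpha(k)\ge2n-6L.\qquad\square$$

**Lemma 2.4.** *The function $\sigma$ is nondecreasing, and $n-1\le\sigma(n)\le2n-3$. The lower bound is attained exactly for $n\in\{2,4,8\}$. The upper bound is attained for $n=2^j+1$, $j\ge1$.*

*Proof.* Monotonicity follows by restricting alternating forms to a subspace.

Identify $\mathbb R^n$ with the polynomials of degree less than $n$. The Wronskian $xy'-x'y$ has degree at most $2n-4$ and vanishes only for linearly dependent $x,y$. Its $2n-3$ coefficients therefore define a nonsingular system.

Any nonsingular system gives fields $w_i(x)=K_ix$ as in Lemma 2.3. If $s=n-1$, they parallelize the sphere, so $n\in\{2,4,8\}$. In these dimensions, left multiplication by the imaginary units of the complex numbers, quaternions or octonions is a nonsingular system of size $n-1$.

If $n=2^j+1$ with $j\ge1$, then $\sigma(n)\ge n$. Hence $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{\sigma(n)}$, and Lemma 2.2(iii) gives $\sigma(n)\ge2n-3$. $\square$

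## 3. Main results

The following data are fixed for this section.

**Assumption 1.**

- A1: $s=\sigma(n)$, the system $K_1,\dots,K_s$ is nonsingular, and $K_0=-(K_1+\dots+K_s)$.
- A2: $E_1,\dots,E_d$ is a basis of the skew-symmetric matrices, and $R(t)=\sum_{j=1}^d\sin(jt)E_j$.
- A3: $F_0x=R(\log\|x\|)x$ for $x\ne0$, $F_0(0)=0$, and $F_1x=F_0x+e^{-\|x\|}x$.

For linearly independent $x,y$, the function $t\mapsto\langle R(t)x,y\rangle$ is odd, $2\pi$-periodic and not identically zero. It therefore takes both signs in every period. The mappings $F_0$ and $F_1$ are Lipschitz, because they are continuous with bounded derivatives off the origin. The first is null-coherent and the second is strictly coherent.

**Algorithm 1.** Let $F$ belong to one of the classes of Definition 1.3. All summands are given the value $0$ at the origin. For $x\in C\setminus\{0\}$, proceed as follows.

**Step 1.** Form the positive definite matrix $Q(x)=xx^{\mathsf T}+\sum_{i=0}^s(K_ix)(K_ix)^{\mathsf T}$.

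**Step 2.** Put $\rho(x)=\langle Fx,x\rangle/\|x\|^2$ and $a_i(x)=\langle Q(x)^{-1}K_ix,Fx\rangle$ for $0\le i\le s$.

**Step 3a.** If $F$ is null-coherent or strictly coherent, put
$$T_ix=\Big(1+a_i(x)+\max_j|a_j(x)|\Big)K_ix,\qquad 0\le i\le s .$$
In the strictly coherent case, add the member $T_{s+1}x=\rho(x)x$.

**Step 3b.** If $F$ is Lipschitz and strongly coherent, put instead
$$T_ix=\Big(a_i(x)+\frac{\rho(x)}{(s+1)\varepsilon}\Big)(K_ix+\varepsilon x),\qquad0\le i\le s,$$
where the constant $\varepsilon>0$ is so small that all the scalar factors are at least $1$.

**Lemma 3.1.** *Algorithm 1 is well defined and produces a consistent decomposition of $F$. The summands of Step 3b are Lipschitz and strongly pseudomonotone.*

*Proof.* Expand $Fx=Q(x)Q(x)^{-1}Fx$, using $Q(x)x=\|x\|^2x$ and $\sum_iK_i=0$. This gives
$$Fx=\rho(x)x+\sum_{i=0}^sa_i(x)K_ix,\qquad\sum_{i=0}^sa_i(x)=0 .$$
So in both steps the summands add up to $F$.

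The vector $Q(x)^{-1}K_ix$ is smooth off the origin and homogeneous of degree $-1$. Hence $|a_i(x)|\le c\|Fx\|/\|x\|$. In Step 3a this gives $\|T_ix\|\le c'(\|x\|+\|Fx\|)$, so $T_i$ is continuous at $0$ as well as elsewhere. Each $T_i$ is a positive function times a monotone linear mapping, and is therefore pseudomonotone.

In Step 3b the $a_i$ are bounded and $\rho\ge\mu$, so $\varepsilon$ exists. Since $K_i+\varepsilon I$ is strongly monotone and its factor is at least $1$, the mapping $T_i$ is strongly pseudomonotone. Moreover, $T_ix=M_i(x/\|x\|)Fx$ for a smooth matrix function $M_i$ on the sphere. The estimates
$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|},\qquad\|Fy\|\le\operatorname{Lip}(F)\|y\|$$
show that $T_i$ is Lipschitz. $\square$

The remaining lemmas restrict the summands of an arbitrary consistent decomposition.

**Lemma 3.2.** *Let $T$ be continuous, pseudomonotone and null-coherent on a closed ball $\mathbb B$ centred at $0$. Then $Tx=g(x)Kx$ on $\mathbb B$, with $g>0$ and $K$ skew-symmetric.*

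*Proof.* Put $b(x,y)=\langle Tx,y\rangle$ for $x,y\in\mathbb B$. Since $b(x,x)=0$, implication (1) reads
$$b(x,y)>0\ \Longrightarrow\ b(y,-x)>0.$$
The substitution $(x,y)\mapsto(y,-x)$ has order four, so this implication is an equivalence. Hence
$$\operatorname{sign}b(x,y)=-\operatorname{sign}b(y,x). \tag{3}$$

For $x\ne0$, let $\hat x$ be the positive multiple of $x$ on $\partial\mathbb B$. If $x\in\mathbb B\setminus\{0\}$, then (3) shows that $b(\hat x,\cdot)$ and $b(x,\cdot)$ have the same signs. Thus $Tx$ is a positive multiple of $T\hat x$.

Define $\widetilde Tx=\|x\|T\hat x$ and $\widetilde T0=0$. This mapping is continuous and null-coherent, and it satisfies (3) on all of $\mathbb R^n$. So $\langle\widetilde Tx,y-x\rangle$ and $\langle\widetilde Ty,y-x\rangle$ always have the same sign, and both $\widetilde T$ and $-\widetilde T$ are pseudomonotone. Lemma 2.1 applies, and $\widetilde T0=0$ forces $u=0$. $\square$

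Call a segment $[a,a']$ *null* for $T$ if $Ta$ and $Ta'$ are both orthogonal to $a'-a$.

**Lemma 3.3.** *Let $T:\mathbb R^n\to\mathbb R^n$ be continuous and pseudomonotone, and let $[a,a']$ be null.*

i) *For every $b\in[a,a']$, we have $Tb\in\operatorname{cone}\{Ta,Ta'\}$.*

ii) *If $T$ has a zero on $[a,a']$, then $Ta$ and $Ta'$ are linearly dependent.*

*Proof.* (i) Let $\langle Ta,y\rangle\ge0$ and $\langle Ta',y\rangle\ge0$, and put $z=b+\delta y$ with $\delta>0$. Pseudomonotonicity gives $\langle Tz,z-a\rangle\ge0$ and $\langle Tz,z-a'\rangle\ge0$. A convex combination yields $\langle Tz,z-b\rangle\ge0$, that is, $\langle Tz,y\rangle\ge0$. Letting $\delta\to0$, we get $\langle Tb,y\rangle\ge0$. Farkas' lemma gives the assertion.

(ii) Suppose that $u=Ta$ and $u'=Ta'$ are independent and that $Tp=0$ for some $p\in[a,a']$. Put $v=a'-a$, and apply (i) to the null segments $[a,p]$ and $[p,a']$. By continuity, there is $\eta>0$ such that $T$ is a positive multiple of $u$ on $[a,a+2\eta v]$ and a positive multiple of $u'$ on $[a'-2\eta v,a']$.

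Choose $y\perp u$ with $\langle u',y\rangle>0$, and $y'\perp u'$ with $\langle u,y'\rangle>0$. Set
$$b=a+\eta v,\quad b'=a'-\eta v,\quad z=b+\delta y,\quad z'=b'+\delta y' .$$
For $q=b\pm\eta v$ we have $\langle Tq,z-q\rangle=0$, hence $\langle Tz,z-q\rangle\ge0$. Since $\langle Tb,y\rangle=0$, it follows that
$$\eta|\langle Tz,v\rangle|\le\delta\langle Tz,y\rangle=o(\delta)\qquad(\delta\downarrow0).$$
In the same way $\langle Tz',v\rangle=o(\delta)$. Consequently,
$$\langle Tz,z'-z\rangle=\delta\langle Tb,y'\rangle+o(\delta),\qquad\langle Tz',z-z'\rangle=\delta\langle Tb',y\rangle+o(\delta).$$
Both quantities are positive for small $\delta$, which contradicts (1). $\square$

For a continuous pseudomonotone $T:\mathbb R^n\to\mathbb R^n$ with $T0=0$, define the closed cone
$$U(T)=\{x:\langle T(tx),x\rangle=0\text{ for all }t>0\}.$$
If $x\in U(T)$ and $t\ge1$, the segment $[0,tx]$ is null. Lemma 3.3(i) therefore gives
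$$x\in U(T),\ Tx\ne0,\ t\ge1\ \Longrightarrow\ T(tx)\text{ is a positive multiple of }Tx. \tag{4}$$
We say that $T$ *folds* at a unit vector $x$ if $\pm x\in U(T)$, $Tx\ne0$, and $T(-x)$ is not a strictly negative multiple of $Tx$.

**Lemma 3.4.** *Suppose that $T$ folds at $x$, and put $u=Tx$.*

i) *If $\langle u,z\rangle>0$, then $z\notin U(T)$.*

ii) *If $\langle u,z\rangle=0$ and $z\in U(T)$, then $Tz\in\mathbb Ru$.*

*Proof.* The segment $[-x,x]$ is null and contains a zero of $T$. By Lemma 3.3(ii) and the definition of a fold, $T(-x)$ is a nonnegative multiple of $u$. So whenever $\langle u,z\rangle\ge0$, pseudomonotonicity gives
$$\langle Tz,z+x\rangle\ge0,\qquad\langle Tz,z-x\rangle\ge0. \tag{5}$$
If $\langle u,z\rangle>0$, the second inequality is strict by (1). Adding the two inequalities proves (i).

For (ii), suppose that $w=Tz$ is independent of $u$. We have $w\perp z$, so (5) gives $w\perp x$. Thus every vector of $\mathcal K=\operatorname{cone}\{u,w\}$ is orthogonal to both $x$ and $z$. By (4), the segments $[x,z]$ and $[3x,3z]$ are null. By Lemma 3.3, $T$ maps both of them into $\mathcal K$ and has no zero on $[x,z]$.

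Put $b_k=x+(2/3)^k(z-x)$. We show by induction that $Tb_k$ is a positive multiple of $w$. This is true for $k=0$. Assume it for $k$. The point $b_k$ is the midpoint of $[-x,3b_{k+1}]$. This segment is null, because the values of $T$ at its ends lie in $\mathcal K$. Hence
$$Tb_k\in\operatorname{cone}\{u,T(3b_{k+1})\}.$$
Since $w$ spans an extreme ray of $\mathcal K$, the vector $T(3b_{k+1})$ must be a positive multiple of $w$. Lemma 3.3(i) on $[0,3b_{k+1}]$, together with $Tb_{k+1}\ne0$, completes the induction.

Finally, $b_k\to x$ gives $u\in\mathbb Rw$, a contradiction. $\square$

**Lemma 3.5.** *Let $F_1=T_1+\dots+T_m$ be a consistent decomposition on $\mathbb R^n$. For every orthonormal pair $x,y$, there is an index $i$ with $x\in U(T_i)$ and $\langle T_ix,y\rangle>0$.*

*Proof.* For $0<\delta<1$, put $v_\delta=x-\delta y$. As $\tau\to\infty$,
$$\langle F_1(\delta x+\tau v_\delta),v_\delta\rangle=-\delta^2\big\langle R(\log\|\delta x+\tau v_\delta\|)x,y\big\rangle+o(1).$$
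This is negative for arbitrarily large $\tau$. Hence some index $i$ satisfies
$$\langle T_i(\delta x+\tau v_\delta),v_\delta\rangle<0 \tag{6}$$
for arbitrarily large $\tau$. By (1), inequality (6) passes from any $\tau$ to all smaller values, so it holds for all real $\tau$.

Choose an index $i$ for which this happens along a sequence $\delta\to0$. In the limit, $\langle T_i(\tau x),x\rangle\le0$ for all $\tau>0$. Together with (2), this gives $x\in U(T_i)$.

Now fix $\delta$ in that sequence and put $z=\delta x+v_\delta$. Then $\delta(x-z)=(1-\delta)z-v_\delta$, so (2) and (6) give $\langle T_iz,x-z\rangle>0$. By (1), $\langle T_ix,x-z\rangle>0$. Since $x-z=\delta(y-x)$ and $T_ix\perp x$, we obtain $\langle T_ix,y\rangle>0$. $\square$

**Theorem 3.6.** *For $n\ge2$ and every closed convex $C$ with $0\in\operatorname{int}C$,*
$$N_0(n)=\sigma(n)+1 .$$
*In particular, $2n-6\log_2n<N_0(n)\le2n-2$, with equality on the right for $n=2^j+1$, $j\ge1$. Also, $N_0(n)=n$ if and only if $n\in\{2,4,8\}$. In every other dimension, $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{N_0(n)-1}$.*

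*Proof.* Lemma 3.1 gives the upper bound. Let $F_0=T_1+\dots+T_m$ be a consistent decomposition on $C$. The numbers $\langle T_ix,x\rangle$ are nonnegative and add up to zero, so every $T_i$ is null-coherent. By Lemma 3.2, $T_ix=g_i(x)L_ix$ near the origin, with $g_i>0$ and $L_i$ skew-symmetric.

Let $x$ be a unit vector and let $y$ be independent of $x$. For all sufficiently negative $t$,
$$\langle R(t)x,y\rangle=\sum_{i=1}^mg_i(e^tx)\langle L_ix,y\rangle .$$
The left side takes both signs, so the numbers $\langle L_ix,y\rangle$ are not all equal. Therefore $L_1-L_m,\dots,L_{m-1}-L_m$ is a nonsingular system, and $m-1\ge\sigma(n)$. The other assertions follow from Lemmas 2.3 and 2.4. $\square$

For a strictly coherent sum, the summands need not be multiples of linear mappings. A topological lower bound holds nevertheless.

**Theorem 3.7.** *For $n\ge2$ and $C=\mathbb R^n$,*
$$\tfrac32n-3\log_2n<N_1(n)\le\sigma(n)+2\le2n-1 .$$
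*Moreover, $N_1(n)\ge n+1$, with equality if and only if $n\in\{2,4,8\}$.*

*Proof.* Lemmas 3.1 and 2.4 give the upper bounds. Let $F_1=T_1+\dots+T_m$ be a consistent decomposition, and put $V_i=U(T_i)\cap S^{n-1}$. By Lemma 3.5, the vectors $T_ix$ with $x\in V_i$ positively span the $(n-1)$-dimensional space $x^\perp$. Hence
$$\text{every }x\in S^{n-1}\text{ lies in at least }n\text{ of the sets }V_i. \tag{7}$$

Let $J$ be the set of indices $j$ for which $T_j$ folds somewhere. For each $j\in J$, choose a fold $x_j$ and put $u_j=T_jx_j$. Let $r\le|J|$ be the dimension of the span of the $u_j$, and let $E$ be the orthogonal complement of that span. We prove one bound that is strong for large $r$ and another that is strong for small $r$.

*First bound.* Choose $r$ independent vectors among the $u_j$, and a unit vector $x$ having positive inner product with each of them. By Lemma 3.4(i), $x$ lies outside the corresponding $r$ sets $V_j$. So (7) gives
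$$m\ge n+r. \tag{8}$$

*Second bound.* We claim that
$$m>2n-r-6\log_2n. \tag{9}$$
If $\dim E\le1$, this follows from (8). Assume that $\dim E=n-r\ge2$.

Fix $i\notin J$. On $V_i\cap(-V_i)$, the vectors $T_ix$ and $-T_i(-x)$ are either both zero or positive multiples of each other. Put
$$Z_i=\{x\in V_i:T_ix=0\},\qquad h_i(x)=\min\{1,\operatorname{dist}(x,Z_i\cup(-Z_i))\},$$
with $h_i=1$ if $Z_i$ is empty. The function $h_i$ is even and continuous, and it is positive on $V_i\setminus Z_i$. Define
$$w_i(x)=h_i(x)\frac{T_ix}{\|T_ix\|}\quad\text{on }V_i\setminus Z_i,\qquad w_i=0\quad\text{on }Z_i.$$
This field is continuous on $V_i$ and odd on $V_i\cap(-V_i)$. It therefore extends to a continuous odd field on $V_i\cup(-V_i)$. Extend it to the sphere by Tietze's theorem, take the odd part, and project onto $x^\perp$. The result is a continuous odd tangent field $w_i$ whose values on $V_i$ are unchanged.

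Let $x,y\in E$ be orthonormal. By Lemma 3.4(ii), the index supplied by Lemma 3.5 is not in $J$. So $\langle w_i(x),y\rangle>0$ for some $i\notin J$. Replacing $y$ by $-y$ shows that this inner product is negative for another $i\notin J$.

Fix $i_0\notin J$. It follows that the projections onto $E$ of the $m-|J|-1$ fields $w_i-w_{i_0}$, $i\notin J\cup\{i_0\}$, span every tangent space of the unit sphere of $E$. Lemma 2.3 gives
$$m-|J|>2(n-r)-6\log_2n,$$
and (9) follows because $|J|\ge r$.

Adding (8) and (9) gives $m>\frac32n-3\log_2n$.

*The value $n+1$.* By strict coherence, every unit vector lies outside some $V_i$. Thus (7) gives $m\ge n+1$. If $m=n+1$, the open sets $S^{n-1}\setminus V_i$ are pairwise disjoint and cover the connected sphere, so $n$ of them are empty. The corresponding $n$ members are tangent fields that positively span every tangent space. Subtracting one of them from the others parallelizes $S^{n-1}$, so $n\in\{2,4,8\}$. Conversely, in these dimensions $\sigma(n)+2=n+1$. $\square$

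**Theorem 3.8.** *For $n\ge2$ and every closed convex $C$ with $0\in\operatorname{int}C$,*
$$n\le N_2(n)\le\sigma(n)+1,$$
*and $N_2(n)=n$ if and only if $n\in\{2,4,8\}$.*

*Proof.* The upper bound and the "if" part follow from Lemmas 3.1 and 2.4. For the rest, we force the summands to span $\mathbb R^n$ along a whole sphere. A spanning argument at a single point underlies the counts in [5, 6].

By compactness, there is $c>0$ such that every orthonormal pair $x,v$ admits $t\in(0,2\pi)$ with $\langle R(t)x,v\rangle\le-c$. Fix $0<\mu<ce^{-2\pi}$ and put $F_2x=F_0x+\mu x$. This mapping is Lipschitz and strongly coherent.

Let $F_2=T_1+\dots+T_m$ be a consistent decomposition. Since $F_2(e^{2\pi}x)=e^{2\pi}F_2x$, we may dilate and assume that $C$ contains the ball of radius $e^{2\pi}$ about $0$.

Let $\|x\|=1$, so that $F_2x=\mu x$. Suppose that a unit vector $v$ is orthogonal to every $T_ix$. Then $v\perp x$. Take $t$ as above and put $\tau=(e^{2t}-1)^{1/2}<e^{2\pi}$. Pseudomonotonicity gives $\langle T_i(x+\tau v),v\rangle\ge0$ for every $i$, whereas
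$$\langle F_2(x+\tau v),v\rangle=\langle R(t)x,v\rangle+\mu\tau<0 .$$
This contradiction shows that $T_1x,\dots,T_mx$ span $\mathbb R^n$. In particular, $m\ge n$.

If $m=n$, these vectors form a basis with sum $\mu x$. Then $T_1x,\dots,T_{n-1}x,x$ is also a basis, so the tangential parts of $T_1,\dots,T_{n-1}$ parallelize $S^{n-1}$. Lemma 2.2(i) finishes the proof. $\square$

**Corollary 3.9.** *On $\ell_2$ there is a Lipschitz mapping $F$ with $\langle Fx,x\rangle\equiv0$ that is not a finite sum of continuous pseudomonotone mappings vanishing at $0$.*

*Proof.* Write $\ell_2=\bigoplus_{n\ge2}\mathbb R^n$, and let $F$ act on each block as a $1$-Lipschitz positive multiple of $F_0$. Restriction to a block, followed by orthogonal projection onto it, preserves pseudomonotonicity. By the proof of Theorem 3.6, a decomposition would need at least $\sigma(n)+1$ members for every $n$. $\square$

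## 4. Application

We now restate two of the theorems for finite families of the kind studied in [1].

### 4.1. Split Equality Variational Inequality Problem

Let $C\subset\mathbb R^{n_1}$ and $D\subset\mathbb R^{n_2}$ be closed and convex, with $n_1,n_2\ge2$. Let $A$ and $B$ be linear mappings of these spaces into a common space. For families $T_i$ on $C$ and $S_i$ on $D$, the solution set is
$$\Omega=\Big\{(p,q):p\in\bigcap_{i=1}^mVI(C,T_i),\ q\in\bigcap_{i=1}^mVI(D,S_i),\ Ap=Bq\Big\}.$$

**Corollary 4.1.** *Let $p\in\operatorname{int}C$ and $q\in\operatorname{int}D$ satisfy $Ap=Bq$. The following conditions on $m$ are equivalent.*

i) *All continuous $F$ on $C$ and $G$ on $D$ with $\langle Fx,x-p\rangle\equiv0$ and $\langle Gy,y-q\rangle\equiv0$ can be written as $F=\sum_{i=1}^mT_i$ and $G=\sum_{i=1}^mS_i$, with continuous pseudomonotone summands and $(p,q)\in\Omega$.*

ii) *$m\ge\sigma(\max\{n_1,n_2\})+1$.*

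*Proof.* Translate $p$ and $q$ to the origins. Apply Theorem 3.6 and the monotonicity of $\sigma$, padding shorter families with zero mappings. $\square$

### 4.2. Shortening a Finite Family

**Corollary 4.2.** *Let $n\ge2$, and consider a finite family of Lipschitz strongly pseudomonotone mappings on $C\subset\mathbb R^n$ with a common solution in $\operatorname{int}C$. It can be replaced by a family of the same kind with the same sum, the same solution and at most $\sigma(n)+1\le2n-2$ members. Replacement by at most $n$ members is always possible if and only if $n\in\{2,4,8\}$.*

*Proof.* After a translation, the sum is Lipschitz and strongly coherent, so Lemma 3.1 applies. For $n\in\{2,4,8\}$ it produces $n$ members. For other $n$, Lemma 3.1 shows that $F_2$ is the sum of a family of this kind, and the proof of Theorem 3.8 gives $\ell(F_2)>n$. $\square$

The replacement uses the common solution, so it is a structural statement and not a method for finding that solution.

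## 5. Numerical Example

The exact count of Theorem 3.6 is also attained by a simple polynomial mapping.

**Example 5.1.** Let $h(x)=x_1+x_2^2+\dots+x_n^n$ and
$$Fx=\|x\|^2\nabla h(x)-\langle\nabla h(x),x\rangle x .$$
Then $F$ is null-coherent. For orthonormal $x,y$ and small $\delta>0$, put $\gamma(\theta)=\delta(\cos\theta\,x+\sin\theta\,y)$. If $j$ is the largest index with $\gamma_j\not\equiv0$, then $h\circ\gamma$ is a trigonometric polynomial of degree exactly $j$. Hence $\langle F\gamma,\gamma'\rangle=\delta^2(h\circ\gamma)'$ takes both signs.

For a skew-symmetric $L$, the quantity $\langle L\gamma,\gamma'\rangle=\delta^2\langle Lx,y\rangle$ is constant in $\theta$. The proof of Theorem 3.6 therefore applies and gives $\ell(F)=\sigma(n)+1$. This mapping needs exactly $8$ members in $\mathbb R^8$ and exactly $16$ in $\mathbb R^9$.

Lemma 2.4 and Theorems 3.6–3.8 give the following values and ranges.

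| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $N_0(n)$ | 2 | 4 | 4 | 8 | 8 | 8 | 8 | 16 |
| $N_1(n)$ | 3 | 5 | 5 | 7–9 | 8–9 | 9 | 9 | 11–17 |
| $N_2(n)$ | 2 | 4 | 4 | 6–8 | 7–8 | 8 | 8 | 10–16 |

## 6. Conclusions

Requiring a common interior solution makes the count of pseudomonotone summands a topological problem. For null-coherent mappings, the worst-case count is exactly $\sigma(n)+1=2n-O(\log n)$. For strictly coherent mappings on the whole space, it is at least $\frac32n-O(\log n)$. The dimensions $2$, $4$ and $8$ are exceptional for all three classes considered. We have not evaluated $\sigma(n)$ in every dimension, and we have not determined the leading constants of $N_1(n)$ and $N_2(n)$. In particular, we do not know whether $N_2(n)-n$ is bounded.
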